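# How Many Partitions Does Block Relaxation Need? Sharp Exponents for Elliptic Diagonally Dominant Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseng's relaxation method for diagonally dominant linear programs may partition the variables differently at every iteration. We determine what can be gained from $q$ different partitions when the program is a discounted control problem on a $d$-dimensional periodic grid, with symmetric, uniformly elliptic transitions of bounded range. Let $\kappa$ be the ellipticity ratio, let the blocks have width at most $\ell$, and let the discount factor satisfy $(1-\beta)\ell^2\log\ell\le1$. If $q\le d$ and $q<\kappa+1$, the best speedup over successive approximation has order $\ell^{1+(q-1)/\kappa}$, in the worst case over programs and starting points. The least number of partitions that guarantees the optimal order $\ell^2$ is exactly $\min\{d+1,\lfloor\kappa\rfloor+2\}$. Shifted cubes attain these orders. The converse holds for blocks of any shape within the width limit, used in any order and chosen with full knowledge of the program.

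## 1. Introduction

Tseng [12] solves a diagonally dominant linear program by dividing the variables into blocks and repeatedly solving the subprogram of each block. He allows a new partition at every iteration. However, his rate estimate is the worst of the contraction moduli of the individual partitions, so it cannot show a benefit from changing them. Each additional partition also has a cost, since another set of subprograms must be stored on the processors. This raises the question of how many partitions are worth keeping.

We answer this question for the programs that arise from driftless controlled diffusions on a periodic grid, with blocks of width at most $\ell$ and a discount factor near one. In the worst case, one partition improves the rate of convergence by a factor of order $\ell$. Each further partition gains a factor $\ell^{1/\kappa}$, where $\kappa$ is the ellipticity ratio, until the order $\ell^2$ is reached. A logarithmic factor is lost when $q=\kappa+1\le d$, and $d+1$ partitions always give the full order. The dependence on $\kappa$ comes from having several constraints per variable. With one constraint per variable, three well placed partitions suffice as the discount factor tends to one.

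The reason is that progress is slow near the places where the block boundaries of all $q$ partitions meet. Topology forces such places to exist, in codimension at most $q$, and the choice of constraints lets a random walk linger near them. We measure how long it can linger by using the $p$-Laplacian with $p=\kappa+1$.

## 2. Problem Definition

Fix a dimension $d\ge2$, a ratio $\kappa\ge1$ and a range $\rho$. Let $M=(\mathbb Z/n\mathbb Z)^d$ and $0<\beta<1$. We study the program

$$
(\mathcal P)\qquad
\begin{array}{ll}
\text{Maximize}&\sum_{i\in M}x_i\\[2pt]
\text{subject to}&x_i-\beta\sum_z\mu_i^k(z)\,x_{i+z}\le g_i^k,\qquad i\in M,\quad k=1,\dots,K.
\end{array}
$$

The $g_i^k$ are arbitrary. Each $\mu=\mu_i^k$ is a probability distribution on $\mathbb Z^d\setminus\{0\}$, called a *stencil*. A stencil is *admissible* if it satisfies the next two assumptions, and all stencils in this paper are admissible.

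**Assumption A:** $\mu(z)=\mu(-z)$ for all $z$, $\mu(z)=0$ for $|z|>\rho$, and $\mu(z)\ge1/\rho$ for $|z|=1$.

**Assumption B:** The matrix $A_\mu=\sum_z\mu(z)zz^T$ satisfies $\lambda_{\max}(A_\mu)\le\kappa\,\lambda_{\min}(A_\mu)$.

The admissible stencils form a compact convex set. They satisfy $(2/\rho)I\le A_\mu\le\rho^2I$ and $\operatorname{tr}A_\mu\ge1$. The program $\mathcal P$ belongs to the class of [12], and it is a standard form of discretized Bellman equation (see [4]). We denote its solution by $x^*$ and write

$$L_\mu w(i)=\sum_z\mu(z)\,(w(i+z)-w(i)).$$

For $1\le\omega\le\kappa$, call a compact set $\mathcal S$ of stencils *$\omega$-rich* if every symmetric matrix with spectrum in $[1,\omega]$ is a positive multiple of $A_\mu$ for some $\mu$ in the convex hull of $\mathcal S$. The following fact goes back to Motzkin and Wasow [7].

**Lemma 1** If $\rho\ge\rho_0(d,\kappa)$, the set of all admissible stencils is $\kappa$-rich. There is then a finite $\omega$-rich set whenever $\omega<\kappa$ or $\omega=1$.

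**Proof:** The convex cones generated by $\{zz^T:z\in\mathbb Z^d,\ |z|\le N\}$ increase with $N$, and their union is dense in the positive semidefinite cone. Their interiors therefore cover the positive definite matrices. By compactness, one of these cones contains $A-I/2$ for every $A$ with spectrum in $[1,\kappa]$.

Thus $A=\sum_{0<|z|\le N}c_zzz^T$, with $c_z=c_{-z}\ge0$, with $c_z\ge1/4$ for $|z|=1$, and with $\sum c_z\le\operatorname{tr}A\le d\kappa$. Normalizing gives an admissible stencil if $\rho\ge\max\{N,4d\kappa\}$.

If $\omega<\kappa$, the matrices with spectrum in $[1,\omega]$ form a compact subset of the open convex cone $\{0<\lambda_{\max}<\kappa\lambda_{\min}\}$. They therefore lie in the convex hull of finitely many of its points. For $\omega=1$ one stencil suffices. Q.E.D.

We take $\rho\ge\rho_0$ from now on. The letters $c,C$ denote positive constants that depend only on $d,\kappa,\rho$, and on $\omega$ where it appears. Our last assumption concerns the blocks.

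**Assumption C:** Every block is contained in a translate of $\{0,\dots,\ell-1\}^d$. The integer $\ell$ exceeds a sufficiently large constant, $n\ge2\ell$ is a multiple of $\ell$, and $(1-\beta)\ell^2\log\ell\le1$.

The last inequality says that the horizon is somewhat longer than the time needed to diffuse across a block. For a discretization with $1-\beta$ of order $n^{-2}$, it allows $\ell$ up to order $n/\sqrt{\log n}$.

For linear elliptic model problems, the gain of order $\ell$ from fixed blocks and the gain of order $\ell^2$ from generously overlapping blocks are classical (see Parter and Steuerwalt [8]; Toselli and Widlund [10]). Tu et al. [13] and Mendler-Dünner and Lucchi [6] showed, for positive definite problems, that fresh random blocks can outperform a fixed partition. We know of no earlier determination of the best rate as a function of the number of partitions.

## 3. Relaxation with Several Partitions

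Let $\mathcal C$ be a partition of $M$. On each block $S$, the vector $T_{\mathcal C}(x)$ is the largest solution of the constraints indexed by $i\in S$, with the variables outside $S$ frozen at their values in $x$. It exists, and $x^*$ is the unique fixed point of every $T_{\mathcal C}$ [12, Lemma 2 and Proposition 7]. A *schedule* is a sequence $\mathcal C^0,\mathcal C^1,\dots$ of partitions, and it generates

$$x^{t+1}=T_{\mathcal C^t}(x^t).$$

The *speedup* of a schedule is the supremum of the numbers $s$ such that $\|x^t-x^*\|_\infty=O(\beta^{st})$ as $t\to\infty$ for every $x^0$. It measures iterations, not the work inside a block. Successive approximation, in which the blocks are single points, has speedup 1.

We consider schedules drawn from $q$ partitions $\mathcal C_1,\dots,\mathcal C_q$. Our estimates involve

$$
s_q(\kappa)=\begin{cases}
\ell^{\,1+(q-1)/\kappa}&\text{if }q\le d\text{ and }q<\kappa+1,\\
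\ell^2/\log\ell&\text{if }q\le d\text{ and }q=\kappa+1,\\
\ell^2&\text{otherwise.}
\end{cases}\tag{1}
$$

We define $\bar s_q(\kappa)$ in the same way, with $\ell^2/(\log\ell)^{1/\kappa}$ in the middle line.

As in Lions' treatment of the Schwarz method [5], we express the error through exit times. A *policy* $\sigma:M\to\{1,\dots,K\}$ defines a random walk $X_0,X_1,\dots$ whose step from $i$ has law $\mu_i^{\sigma(i)}$. Given $t$, divide the walk into *rounds*. Round 1 ends when the walk leaves the block of $\mathcal C^{t-1}$ in which that round began. Round 2 is defined likewise with $\mathcal C^{t-2}$, and so on. Let $\tau_k$ be the time at which round $k$ ends, with $\tau_0=0$.

**Lemma 2**

(a) $\|x^t-x^*\|_\infty\le\|x^0-x^*\|_\infty\max E_i\beta^{\tau_t}$. The maximum is over starting points $i$ and over the choice of a policy for each round.

(b) Suppose that $g\ge0$ and $g_i^{\sigma(i)}=0$ for all $i$. Then $x^*=0$, and the feasible starting point $x^0=(-1,\dots,-1)$ gives $x_i^t\le-E_i^\sigma\beta^{\tau_t}$.

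**Proof:** Let $\tau$ be the exit time from the block of $\mathcal C$ containing $i$, and put

$$H^\sigma x(i)=E_i^\sigma\big[\beta^\tau x_{X_\tau}\big],\qquad h^\sigma(i)=E_i^\sigma\sum_{u<\tau}\beta^ug_{X_u}^{\sigma(X_u)}.$$

Iterating the constraints selected by $\sigma$ gives $T_{\mathcal C}(x)\le h^\sigma+H^\sigma x$. Equality holds for some $\sigma$, because the largest solution has a tight constraint at every index. Hence

$$H^\sigma(x-x^*)\le T_{\mathcal C}(x)-x^*\le H^{\sigma'}(x-x^*)$$

for suitable $\sigma,\sigma'$, as in [12, Lemma 3]. The matrices $H^\sigma$ are nonnegative, so each side can be iterated. This gives (a). In (b), the vector 0 is a fixed point and $h^\sigma=0$, so we may iterate $T_{\mathcal C}(x)\le H^\sigma x$. Q.E.D.

We identify functions on $M$ with periodic functions on $\mathbb Z^d$, and we lift the walk to $\mathbb Z^d$. Each block lifts to a family of translates of width at most $\ell$, which we regard as separate blocks. Since $n-\ell>\rho$, no step joins two of these translates. The rounds are therefore unchanged.

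## 4. Convergence Analysis for Shifted Cubes

We use the diagonally shifted grids familiar from dimension theory. Let $q\le d+1$ and $a_j=j\lfloor\ell/q\rfloor$. Let $\mathcal C_j$ consist of the cubes

$$(a_j,\dots,a_j)+\ell z+\{0,\dots,\ell-1\}^d,\qquad z\in\mathbb Z^d,$$

and use $\mathcal C_1,\dots,\mathcal C_q$ cyclically. Define

$$R(i)=1+\max_{j\le q}\ \min_{m\le d}\ \operatorname{dist}(i_m-a_j,\ \ell\mathbb Z).$$

Then $1\le R\le\ell$, and $R$ is 1-Lipschitz in the sup norm. The lattice points within sup distance $R(i)/3$ of $i$ all lie in one block of a partition attaining the maximum.

**Lemma 3** Suppose that $\psi:M\to[0,B]$ and $\varepsilon\ge\ell^{-2}$ satisfy

$$L_{\mu_i^k}\psi(i)\le\varepsilon-R(i)^{-2}\qquad\text{for all }i,k.\tag{2}$$

Put $a=(1-\beta)/\varepsilon$. Then

$$\|x^t-x^*\|_\infty\le(1+aB)\exp\Big(-\frac{ca\lfloor t/q\rfloor}{1+aB}\Big)\|x^0-x^*\|_\infty .$$

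**Proof:** Start the walk at $i$, with any policies. The first $q$ rounds use every partition. The walk must therefore leave the cube of sup radius $R(i)/3$ about $i$ by time $\tau_q$.

The walk is a martingale with steps of length at most $\rho$. By Kolmogorov's inequality, with probability at least $1/2$ it stays in that cube through time $N=\lfloor R(i)^2/(18\rho^2)\rfloor$. On the cube we have $R\le4R(i)/3$, and Assumption C gives $\beta^N\ge1/2$. Consequently

$$E_i\sum_{u<\tau_q}\beta^uR(X_u)^{-2}\ge c.\tag{3}$$

Let $\Phi=1+a\psi$. Since $\Phi\ge1$, inequality (2) gives

$$\beta\big(\Phi(i)+L_{\mu_i^k}\Phi(i)\big)\le\Phi(i)-\beta aR(i)^{-2}.$$

Optional stopping and (3) now yield

$$E_i\big[\beta^{\tau_q}\Phi(X_{\tau_q})\big]\le\Phi(i)-ca\le\Big(1-\frac{ca}{1+aB}\Big)\Phi(i).$$

Apply this to each successive group of $q$ rounds, and use $1\le\Phi\le1+aB$ and Lemma 2(a). Q.E.D.

The function $R$ is small only near certain planes of codimension $q$. For an injection $m:\{1,\dots,q\}\to\{1,\dots,d\}$, let $y^m(i)\in[-\ell/2,\ell/2)^q$ have coordinates $i_{m(j)}-a_j$ modulo $\ell$. The $a_j$ are at least $\ell/(2q)$ apart modulo $\ell$. So if $R(i)\le\ell/(4q)$, the inner minima in the definition of $R(i)$ are attained at distinct coordinates. It follows that

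$$R(i)^{-2}\le C\ell^{-2}+C\sum_m\frac1{1+|y^m(i)|^2}.\tag{4}$$

The sum is empty when $q=d+1$.

We treat each term by a radial function. Such calculations are standard for Pucci's operators and for controlled random walks (see [1], [9]).

**Lemma 4** Inequality (2) has a solution with $\varepsilon=C/s_q(\kappa)$ and $B\le C\varepsilon\ell^2\log\ell$.

**Proof:** If $q=d+1$, take $\psi=0$. Otherwise put $\gamma=1+(q-1)/\kappa$ and

$$J(r)=\int_0^1\frac{\theta^{\gamma-1}\,d\theta}{1+\theta^2r^2},\qquad \phi(r)=\frac12\int_0^1\theta^{\gamma-3}\log(1+\theta^2r^2)\,d\theta .$$

The function $J$ decreases, $r^2J(r)$ increases, and $J(\ell)$ is within constant factors of $1/s_q(\kappa)$. Moreover,

$$\phi'(r)=rJ(r),\qquad \phi''(r)+(\gamma-1)\frac{\phi'(r)}r=\frac1{1+r^2}.\tag{5}$$

Regard $\phi$ as a smooth radial function on $\mathbb R^q$. By (5), $|D^2\phi|\le CJ(r)$. Differentiation under the integral gives

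$$|D^4\phi|\le C\int_0^1\theta^{\gamma+1}(1+\theta r)^{-4}\,d\theta\le C(1+r)^{-2}.$$

Let $\nu$ be the marginal of a stencil on $q$ coordinates, and let $A$ be its covariance matrix. For the radial unit vector $v$, put $b=v^TAv\ge2/\rho$. Assumption B gives $\operatorname{tr}A-b\ge(\gamma-1)b$. Hence

$$\operatorname{tr}(AD^2\phi)=b\phi''+(\operatorname{tr}A-b)\frac{\phi'}r\ge\frac b{1+r^2}.$$

Put $\phi_h(y)=\phi(|y|/h)$, with $h\ge2\rho$. The odd moments of $\nu$ vanish, so Taylor's formula gives

$$L_\nu\phi_h(y)\ge\frac{\rho^{-1}-Ch^{-2}}{h^2+|y|^2}\ge\frac c{1+|y|^2},$$

once $h$ is fixed as a large constant.

Take a smooth $\chi:\mathbb R^q\to[0,1]$ that equals 1 for $|y|\le1/4$ and 0 for $|y|\ge1/3$. Extend

$$\psi_0(y)=\chi(y/\ell)\,\big(\phi(\ell/h)-\phi_h(y)\big)$$

with period $\ell$ in each coordinate. At distance at least $\ell/10$ from $\ell\mathbb Z^q$, the bounds above give $|D^2\psi_0|\le CJ(\ell)$. Treating $|y|\le\ell/5$ and $|y|>\ell/5$ separately, we obtain

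$$L_\nu\psi_0(y)\le CJ(\ell)-\frac c{1+|y|^2},\qquad y\in[-\ell/2,\ell/2)^q.$$

Also $0\le\psi_0\le\int_0^\ell rJ(r)\,dr\le1+\ell^2J(\ell)\log\ell$. By (4), a constant multiple of $\sum_m\psi_0(y^m(i))$ has the required properties. Q.E.D.

**Proposition 5** Under Assumptions A–C, cycling through $\min\{q,d+1\}$ partitions into shifted cubes gives, for every $\mathcal P$, $x^0$ and $t$,

$$\|x^t-x^*\|_\infty\le C\beta^{\,c\,s_q(\kappa)\,t}\,\|x^0-x^*\|_\infty .$$

**Proof:** Combine Lemmas 3 and 4. Assumption C gives $a\le1$, $aB\le C$ and $\log(1/\beta)\le2(1-\beta)$. Q.E.D.

When $K=1$ there is only one walk, and the partitions can be placed to suit it.

**Proposition 6** Let $K=1$, and fix $n$, $\ell$ and the stencils. A common translate of the partitions in Proposition 5 has speedup at least $c\,s_q(1)$ for all $\beta$ sufficiently close to 1. In particular, three partitions give speedup at least $c\ell^2$, whatever $d$ and $\kappa$ are.

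**Proof:** We may assume $q\le d+1$. Let $\pi$ be the stationary distribution of the walk, which is irreducible by Assumption A. The average of $\pi(R^{-2})$ over all translates of the partitions is the mean of $R^{-2}$ on $M$. By (4), this mean is at most $C/s_q(1)$.

Choose a translate with $\varepsilon:=\pi(R^{-2})\le C/s_q(1)$. The Poisson equation $L_{\mu_i^1}\psi(i)=\varepsilon-R(i)^{-2}$ has a nonnegative solution, which does not depend on $\beta$. For $\beta$ close to 1, Lemma 3 applies with $aB\le1$. Q.E.D.

## 5. Limits on the Speedup for Arbitrary Partitions

Now let $\mathcal C_1,\dots,\mathcal C_q$ be any partitions satisfying Assumption C. We use two published estimates, in which $B(y,N)$ denotes a Euclidean ball.

*Weak Harnack inequality* (Kuo and Trudinger [3]). There are constants $\delta,N_0,C>0$ with the following property. Let $N\ge N_0$ and let $U\ge0$ on $\mathbb Z^d$. Suppose that $L_{\mu_i}U(i)\le0$ at each lattice point $i$ of $B(i_0,4N)$, where the $\mu_i$ are arbitrary admissible stencils. Then

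$$\Big(N^{-d}\sum_{i\in B(i_0,N)}U(i)^\delta\Big)^{1/\delta}\le C\min_{i\in B(i_0,N)}U(i).\tag{6}$$

*Potential estimate* (Kilpeläinen and Malý [2]). Let $p\ge2$ and $\Delta_pU=\operatorname{div}(|\nabla U|^{p-2}\nabla U)$. If $U\ge0$ is smooth and $\Delta_pU\le0$ on $B(y^0,6N)\subset\mathbb R^d$, then

$$\int_{B(y^0,N)}(-\Delta_pU)\le C(d,p)\,N^{d-p}\,U(y^0)^{p-1}.\tag{7}$$

This follows from their lower bound for $U(y^0)$ by the Wolff potential of radius $2N$. The case $p>d$ reduces to $p\le d$ by adding variables on which $U$ does not depend.

### Points at which every partition is cut

In this section $r$ ranges over the powers of two in $[1,\ell]$. Let $Z_r$ be the set of $i\in\mathbb Z^d$ such that every block of every $\mathcal C_j$ omits at least $r^d$ lattice points of $i+[-3r,3r]^d$. Put

$$f(i)=\sum_r r^{-2}\,\mathbf 1\{i\in Z_r\}.$$

For the largest $r$ we have $\ell<2r$, and hence $Z_r=\mathbb Z^d$. Thus $f\ge\ell^{-2}$. We first show that a walk which spends time where $f$ is large completes rounds quickly, in whatever order the partitions are used.

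**Lemma 7** Assign a stencil to each point of $M$. Start the resulting walk from its stationary distribution $\pi$, and put $\varepsilon=\pi(f)$. For every schedule drawn from $\mathcal C_1,\dots,\mathcal C_q$ and every $t$,

$$E\beta^{\tau_t}\ge c\,\varepsilon\,\beta^{\,C(t/\varepsilon+\ell^2)}.$$

**Proof:** We first show that for each $b\ge b_0:=3\sqrt d$ there are $c_b>0$ and an integer $T_b$ with the following property.

(∗) If $i_0\in Z_r$, $|i-i_0|\le br$, and $S$ is a block containing $i$, then the walk from $i$ leaves $S$ within $T_br^2$ steps with probability at least $c_b$.

Take $N=(b+N_0)r$. Let $U$ be the probability of visiting the complement of $S$ no later than the exit from $B(i_0,4N)$. This function satisfies the hypotheses of (6), and it equals 1 at $r^d$ or more points of $B(i_0,N)$. So $U(i)\ge2c_b$ for some $c_b>0$.

Since $|X_u-i_0|^2-u$ is a submartingale, the expected exit time from $B(i_0,4N)$ is at most $(4N+\rho)^2$. Markov's inequality now gives (∗).

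Continue the rounds beyond the $t$-th by using $\mathcal C_1$. For $\tau_{k-1}\le u<\tau_k$, let $D_u=\tau_k-\tau_{k-1}$ be the duration of the round in progress. Put $T=T_{b_0}$, and condition on a history up to time $u$ with $X_u\in Z_r$.

By (∗), a round ends in $(u,u+Tr^2]$ with probability at least $c_{b_0}$. By Chebyshev's inequality, $|X_{u+Tr^2}-X_u|\le br$ except with probability at most $T\rho^2/b^2$. Fix $b\ge b_0$ so that this is at most $c_{b_0}/2$. When both events occur, (∗) shows that another round ends within the next $T_br^2$ steps with probability at least $c_b$. In that case $D_{u+Tr^2}\le C_1r^2$, where $C_1=T+T_b$. By stationarity,

$$P(D_u\le C_1r^2)\ge c\,\pi(Z_r)\qquad\text{for }u\ge T\ell^2 .$$

Summing a geometric series gives $\sum_rr^{-2}\mathbf 1\{D_u\le C_1r^2\}\le2C_1/D_u$. Therefore $E[1/D_u]\ge c\varepsilon$ for $u\ge T\ell^2$.

For $N'\ge2T\ell^2$, the variable $Y=\frac1{N'}\sum_{u<N'}1/D_u$ lies in $[0,1]$ and has mean at least $2c_1\varepsilon$, for a constant $c_1>0$. Thus $P(Y\ge c_1\varepsilon)\ge c_1\varepsilon$. A complete round contributes exactly 1 to $\sum1/D_u$, so $N'Y\ge t$ implies $\tau_t\le N'$. Take $N'=\lceil t/(c_1\varepsilon)\rceil+2T\ell^2$. Q.E.D.

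Next we show that the sets $Z_r$ cannot be small. Let $[y]$ denote the lattice point nearest to $y\in\mathbb R^d$, with a fixed rule for ties.

**Lemma 8** Let $q\le d$ and $y^0\in\mathbb R^d$. For each $r$, the set $y^0+[-4\ell,4\ell]^d$ contains at least $(\ell/r)^{d-q}$ disjoint open cubes of side $2r$ on which $[y]\in Z_r$.

**Proof:** For $j\le q$, let $F_j(i)=1$ if the block of $\mathcal C_j$ containing $i$ meets $\{y:y_j\ge y_j^0\}$, and let $F_j(i)=-1$ otherwise. The function

$$G_j(y)=\int_{y+(-r,r)^d}F_j([y'])\,dy'$$

is continuous. By the width limit, it is positive when $y_j=y_j^0+3\ell$ and negative when $y_j=y_j^0-3\ell$.

Fix the last $d-q$ coordinates of $y-y^0$ in $2r\mathbb Z\cap[-2\ell,2\ell]$. There are at least $(\ell/r)^{d-q}$ ways to do so. For each, the Poincaré–Miranda theorem gives a common zero $y$ of $G_1,\dots,G_q$ with $|y_j-y_j^0|\le3\ell$ for $j\le q$. The corresponding cubes $y+(-r,r)^d$ are disjoint.

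At such a zero, each $F_j$ takes each sign on at least $(2r)^d/2\ge r^d$ lattice points within sup distance $r+\frac12$ of $y$. These points are within sup distance $3r$ of $[y']$ for every $y'\in y+(-r,r)^d$. Since $F_j$ is constant on each block of $\mathcal C_j$, that block omits all the points of one sign. Hence $[y']\in Z_r$. Q.E.D.

### Passage to the p-Laplacian

For bounded $w$ on $\mathbb Z^d$, write $(\eta*w)(y)=\sum_iw(i)\,\eta(y-i)$. The next lemma turns difference inequalities into differential inequalities with no loss in the ellipticity ratio. Any such loss would change the exponent in (1).

**Lemma 9** There is a smooth kernel $\eta$ on $\mathbb R^d$, and for every stencil $\mu$ a kernel $\eta_\mu$, such that

$$c(1+|y|)^{-d-1}\le\eta_\mu(y)\le C(1+|y|)^{-d-1},\qquad \eta_\mu*1=1.$$

For every bounded $w$, the function $\eta*w$ is smooth and

$$\tfrac12\operatorname{tr}\big(A_\mu D^2(\eta*w)\big)=\eta_\mu*(L_\mu w).$$

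**Proof:** Take a nonzero Schwartz function $\varphi$ whose Fourier transform is supported in $|\xi|\le1/2$. Let $\zeta$ be the convolution of $|\varphi|^2$ with $(1+|y|)^{-d-1}$, normalized to have integral 1. Then $\hat\zeta$ is supported in $|\xi|\le1$, and $\zeta$ is within constant factors of $(1+|y|)^{-d-1}$. All derivatives of $\zeta$ are $O((1+|y|)^{-d-1})$.

Put

$$\Lambda(\xi)=\sum_z\mu(z)(1-\cos z\cdot\xi),\qquad V(\xi)=\tfrac12\xi^TA_\mu\xi,\qquad \Gamma=V/\Lambda-1,$$

with $\Gamma(0)=0$. On $|\xi|\le2$ we have $\Lambda\ge c|\xi|^2$, and $V-\Lambda$ vanishes to fourth order at 0. So on this ball, uniformly in $\mu$,

$$|\partial^\alpha\Gamma(\xi)|\le C|\xi|^{2-|\alpha|}\qquad\text{for }|\alpha|\le d+1.$$

Let $\chi$ be smooth and radial, equal to 1 on $|\xi|\le1$ and supported in $|\xi|<2$. For $h\ge1$, define the real function $k_\mu$ by $\hat k_\mu(\xi)=\Gamma(\xi/h)\chi(\xi)$. The derivatives of $\hat k_\mu$ through order $d+1$ have $L^1$ norm at most $Ch^{-2}$. They are also its distributional derivatives, because the boundary terms on small spheres about 0 tend to zero. Hence

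$$|k_\mu(y)|\le Ch^{-2}(1+|y|)^{-d-1}.$$

The convolution $\zeta_\mu$ of $k_\mu$ with $\zeta$ therefore satisfies $|\zeta_\mu|\le Ch^{-2}\zeta$. Fix $h$ so that $|\zeta_\mu|\le\zeta/2$, and set

$$\eta(y)=h^{-d}\zeta(y/h),\qquad \eta_\mu(y)=h^{-d}(\zeta+\zeta_\mu)(y/h).$$

The bounds on $\eta_\mu$ follow. Also $\Lambda\hat\eta_\mu=V\hat\eta$, which says that $L_\mu\eta_\mu=\frac12\operatorname{tr}(A_\mu D^2\eta)$. Summing against $w$ gives the identity. Finally, $\hat\eta_\mu(0)=1$ and $\hat\eta_\mu$ vanishes on the rest of $2\pi\mathbb Z^d$, so Poisson summation gives $\eta_\mu*1=1$. Q.E.D.

In the next proof, a subsolution of a fully nonlinear equation is treated as a subsolution of a $p$-Laplace equation. Trudinger and Wang [11] used this device for Hessian equations.

**Lemma 10** Let $\mathcal S$ be $\omega$-rich. If $w:M\to\mathbb R$ satisfies $L_\mu w\ge f-\varepsilon$ for every $\mu\in\mathcal S$, then $\varepsilon\ge c/\bar s_q(\omega)$.

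**Proof:** At a maximum of $w$ we find $\varepsilon\ge f\ge\ell^{-2}$. We may therefore assume $q\le d$ and $q\le p$, where $p=\omega+1$.

Let $y^0$ maximize the periodic function $\eta*w$, and put $W=\eta*w+\varepsilon|y-y^0|^2$. For $\mu$ in the convex hull of $\mathcal S$, Lemma 9 gives

$$\tfrac12\operatorname{tr}(A_\mu D^2W)=\eta_\mu*(L_\mu w+\varepsilon\operatorname{tr}A_\mu),\qquad L_\mu w+\varepsilon\operatorname{tr}A_\mu\ge f.\tag{8}$$

By richness and the lower bound on $\eta_\mu$,

$$\operatorname{tr}(AD^2W(y))\ge c\,f([y])\qquad\text{whenever }I\le A\le\omega I.\tag{9}$$

Choose $A=I+(p-2)vv^T$, where $v$ is a unit vector parallel to $\nabla W(y)$. This gives

$$\Delta_pW(y)\ge c\,|\nabla W(y)|^{p-2}f([y]).\tag{10}$$

Let $Q$ be a cube of side $2r$ from Lemma 8. We claim that

$$\int_Q|\nabla W|^{p-2}\ge c\,r^{d-p+2}\qquad\text{if }r=1\text{ or }p\text{ is an integer.}\tag{11}$$

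For $p=2$ this is immediate. In general, (9) gives $b:=\inf_Q\Delta W\ge cr^{-2}$. Integrating $\Delta W$ against a smooth bump supported in $Q$ shows that the mean of $|\nabla W|$ on $Q$ is at least $cbr$. For $p\ge3$, Jensen's inequality then gives (11).

It remains to consider $2<p<3$ and $r=1$. Apply (8) with $A_\mu$ a multiple of $I$. The two-sided bound on $\eta_\mu$ shows that $\Delta W\le Cb$ on $Q$. By (9), every eigenvalue of $D^2W$ is at least $-\Delta W/(\omega-1)$, so $|D^2W|\le Cb$ on $Q$. Since $|\nabla W|\ge cb$ at some point of $Q$, half of this bound holds on a subset of $Q$ of volume at least $c$. This proves (11).

Let $N=5\sqrt d\,\ell$. By (10), (11), Lemma 8 and the definition of $f$,

$$\int_{B(y^0,N)}\Delta_pW\ \ge\ c\sum_r r^{-2}\Big(\frac\ell r\Big)^{d-q}r^{d-p+2}\ =\ c\,\ell^{d-p}\sum_r\Big(\frac\ell r\Big)^{p-q}.\tag{12}$$

Here we keep every $r$ if $q=p$, and only $r=1$ if $q<p$.

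By the choice of $y^0$, the function $U=W(y^0)+37\varepsilon N^2-W$ is positive on $B(y^0,6N)$. Hence (7) bounds the left side of (12) by $C\ell^{d-p}(\varepsilon\ell^2)^\omega$. We conclude that

$$(\varepsilon\ell^2)^\omega\ge\begin{cases}c\,\ell^{\,\omega+1-q}&\text{if }q<\omega+1,\\ c\log\ell&\text{if }q=\omega+1.\end{cases}$$

In both cases $\varepsilon\ge c/\bar s_q(\omega)$. Q.E.D.

### The converse

For a finite set $\mathcal S$ of stencils, let $\mathcal P(\mathcal S)$ be the translation invariant program with constraints

$$x_i\le\beta\sum_z\mu(z)x_{i+z},\qquad i\in M,\quad\mu\in\mathcal S.$$

In the following proposition the program is chosen before the partitions.

**Proposition 11** Let Assumptions A–C hold, and let $x^0=(-1,\dots,-1)$.

(a) Let $\mathcal S$ be finite and $\omega$-rich. For every $q$ and every schedule drawn from $q$ partitions, the iterates for $\mathcal P(\mathcal S)$ satisfy

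$$\|x^t-x^*\|_\infty\ge c\,\ell^{-2}\beta^{\,C\,\bar s_q(\omega)\,t}\qquad\text{for all }t.\tag{13}$$

If $\omega<\kappa$ or $\omega=1$, such a set can be chosen independently of $n$, $\ell$ and $\beta$.

(b) For each $n$ and $\ell$ there is a finite $\mathcal S$ for which (13) holds with $\omega=\kappa$, again for every $q$ and every such schedule.

**Proof:** First let $\mathcal S$ be any $\omega$-rich set, and fix the partitions. Choose an assignment $i\mapsto\mu_i\in\mathcal S$ that maximizes $\varepsilon=\pi(f)$. The maximum exists because $\mathcal S$ is compact and all the walks are irreducible. Let $w$ solve $L_{\mu_i}w(i)=f(i)-\varepsilon$ for $i\in M$.

Suppose that $L_\mu w(i)<f(i)-\varepsilon$ for some $i$ and some $\mu\in\mathcal S$. Replace $\mu_i$ by $\mu$, and let $L'$ and $\pi'$ be the new generator and stationary distribution. Then

$$0=\pi'(L'w)<\pi'(f)-\varepsilon,$$

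which contradicts maximality. So Lemma 10 applies, and $\varepsilon\ge c/\bar s_q(\omega)$. Since $\varepsilon\ge\ell^{-2}$ and $\beta^{\ell^2}\ge c$, Lemma 7 gives

$$E\beta^{\tau_t}\ge c\,\ell^{-2}\beta^{\,C\,\bar s_q(\omega)\,t}.$$

By Lemma 2(b), (13) holds for these partitions in any program with $g=0$ that has the assignment as a policy. Together with Lemma 1, this proves (a).

For (b), apply the argument to the set of all admissible stencils. There are finitely many collections of partitions of $M$, and each yields an assignment that uses finitely many stencils. Take all of these stencils together. Q.E.D.

The bound does not depend on degeneracy of the program. Once the partitions are given, raise to 1 the right side of every constraint not used by the assignment. Exactly one constraint per variable is then tight at $x^*$, and Lemma 2(b) still gives (13) for those partitions.

Propositions 5 and 11 give the main result.

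**Corollary 12** Under Assumptions A–C, the infimum over programs $\mathcal P$ of the best speedup attainable with $q$ partitions lies between $c\,s_q(\kappa)$ and $C\,\bar s_q(\kappa)$. The two orders agree unless $3\le q=\kappa+1\le d$. In all cases, the order is $\ell^2$ if and only if

$$q\ge\min\{d+1,\ \lfloor\kappa\rfloor+2\}.$$

### An Example

In three dimensions, Corollary 12 gives the following optimal orders.

| | $q=1$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|---|
| $\kappa=1$ | $\ell$ | $\ell^2/\log\ell$ | $\ell^2$ | $\ell^2$ |
| $\kappa=3/2$ | $\ell$ | $\ell^{5/3}$ | $\ell^2$ | $\ell^2$ |
| $\kappa=3$ | $\ell$ | $\ell^{4/3}$ | $\ell^{5/3}$ | $\ell^2$ |

The stencil of the simple random walk forms a 1-rich set by itself. The first row therefore applies to block Jacobi iteration for the discounted discrete Laplace equation. For that equation, no two partitions of width at most $\ell$ can avoid the logarithm, and three can.

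## 6. Conclusion

For the programs studied here, the freedom to change partitions in [12] can square the gain obtained from a fixed partition. The number of partitions needed depends only on the dimension and the ellipticity ratio. With fewer partitions, shifted cubes in cyclic order still attain the best possible power of $\ell$.

When $3\le q=\kappa+1\le d$, we have shown that a logarithmic loss occurs, but we have only located it between $(\log\ell)^{1/\kappa}$ and $\log\ell$. The converse also uses the bound on the width of the blocks. Blocks limited only in cardinality may be long and thin, and their exponents may differ. Finally, our analysis is synchronous, and it remains open how much of the gain survives communication delays.

## References

[1] S. N. Armstrong, B. Sirakov and C. K. Smart, "Fundamental solutions of homogeneous fully nonlinear elliptic equations," *Comm. Pure Appl. Math.* 64 (2011).

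[2] T. Kilpeläinen and J. Malý, "The Wiener test and potential estimates for quasilinear elliptic equations," *Acta Math.* 172 (1994), 137–161.

[3] H. J. Kuo and N. S. Trudinger, "Linear elliptic difference inequalities with random coefficients," *Math. Comp.* 55 (1990), 37–53.

[4] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, 2001.

[5] P.-L. Lions, "On the Schwarz alternating method II: Stochastic interpretation and order properties," in *Domain Decomposition Methods*, SIAM, 1989.

[6] C. Mendler-Dünner and A. Lucchi, "Randomized block-diagonal preconditioning for parallel learning," *Proc. ICML*, 2020; arXiv:2006.13591.

[7] T. S. Motzkin and W. Wasow, "On the approximation of linear elliptic differential equations by difference equations with positive coefficients," *J. Math. and Physics* 31 (1953).

[8] S. V. Parter and M. Steuerwalt, "Block iterative methods for elliptic and parabolic difference equations," *SIAM J. Numer. Anal.* 19 (1982).

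[9] Y. Peres, S. Popov and P. Sousi, "Self-interacting random walks," arXiv:1203.3459.

[10] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[11] N. S. Trudinger and X.-J. Wang, "Hessian measures II," *Ann. of Math.* 150 (1999).

[12] P. Tseng, "Distributed computation for linear programming problems satisfying certain diagonal dominance condition," Report LIDS-P-1644, M.I.T., 1987.

[13] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht, "Breaking locality accelerates block Gauss-Seidel," *Proc. ICML*, 2017; arXiv:1701.03863.
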